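# The Optimal Convergence Rate of Distributed Optimization over Evolving Networks of Growing Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast agents can average and optimize over a network whose connectivity grows in time. Suppose that in round $t$ the normalized algebraic connectivity is at least $\gamma_t$, where $\gamma_t$ is nondecreasing. Suppose also that the Laplacian is guaranteed to keep half of its strength, in the semidefinite order, for the next $h_t$ rounds. Additions of edges are unrestricted. We show that the minimax error is governed by the single quantity $\mathcal S=\sum_t\min\{\sqrt{\gamma_t},\gamma_th_t\}$. Up to universal constants, the error is $LR/(1+\mathcal S)$ for Lipschitz convex problems. Its exponent is $\mathcal S/\sqrt\kappa$ for smooth strongly convex problems. The known round complexities of static networks and of arbitrarily switching networks are the two extreme cases. For averaging, we give a three-term recurrence that attains exactly the Chebyshev bound of a static network on every growing network, and a companion recurrence that does so under link failures. We also find the asymptotically sharp exponent gained from growth.

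## I. Introduction

The speed of distributed optimization depends on the normalized algebraic connectivity $\gamma$ of the network. On a static network, the optimal number of communication rounds is proportional to $1/\sqrt\gamma$. On an arbitrarily switching network, it is proportional to $1/\gamma$.

Liu, Chen and Hero [1] studied an intermediate situation, in which edges are added according to an offline schedule. They bounded the resulting gain for distributed dual averaging (DDA) [2], and they listed non-monotone growth and link failures as open directions. Their work leads to three questions that do not refer to a particular algorithm: a) What is the best rate that a given growth of connectivity allows? b) Does the changing topology cost anything in comparison with a static one? c) How much does the rate deteriorate when the network can also weaken? This paper answers all three.

### A. Prior and related work

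The bounds for DDA in [1], [2] decay as $1/\sqrt T$ in the number $T$ of rounds. For static networks, Scaman *et al.* showed that the optimal number of rounds is of order $\sqrt{\kappa/\gamma}\,\log(1/\epsilon)$ for smooth strongly convex problems [3] and $LR/(\epsilon\sqrt\gamma)$ for Lipschitz problems [4]. Kovalev *et al.* [5], [6] proved that $\sqrt\gamma$ must be replaced by $\gamma$ under arbitrary switching.

Whether acceleration extends to time-varying graphs was asked in [7]. Later work has mostly restricted how often or how fast the network changes [8]–[11]. Changing two edges per round can already rule out acceleration [10]. The closest positive result is due to Metelev *et al.* [9]. They discard failed links and run Nesterov's method on the resulting shrinking network, which gives an accelerated rate with an extra logarithmic factor.

Several of our tools are classical. Our recurrence modifies the Chebyshev semi-iteration [12]. Its analysis is a discrete matrix version of the Sonin–Pólya argument [13], by which $y^2+(y')^2/q$ decreases along $y''+qy=0$ when $q$ increases. Our outer iteration is progressive hedging [14], with averaging errors carried forward in the spirit of [2], [5]. The hard objective functions are the chain functions of [3], [4], [15]. The extremal static network shows that a Chebyshev distance bound of the type in [16] is tight.

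### B. Motivation and contributions

A growing network may change abruptly in every round, so the speed of change is a poor description of it. We constrain only how fast the network can *lose* strength.

First, we determine the minimax optimization error for every nondecreasing connectivity profile, every sequence of losses and every horizon (Theorem 2). In particular, if the Laplacian loses at most a fraction $\delta$ per round, the network factor in the round complexity is of order $1/\sqrt\gamma+\delta/\gamma$.

Second, we obtain sharp constants for averaging (Theorem 1). Put $\theta_t=\ln\frac{1+\sqrt{\gamma_t}}{1-\sqrt{\gamma_t}}$. For a constant lower bound on the connectivity, the minimax error over growing networks is exactly $1/\cosh(T\theta_1)$. For a general profile, round $t$ contributes $\theta_t$ to the exponent, up to an explicit lower-order term.

If growth consists only of edge additions and agents can identify their links, they can ignore new links for a while and use a static method. This is impossible when an agent receives only a weighted sum of its neighbors' messages, or when the edges are redrawn. Our algorithms work in both of these settings. Our lower bounds allow the agents to know the whole network sequence.

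### C. Outline

Section II gives the background, and Section III formulates the problem. Section IV develops the algorithms. Section V proves that they are optimal. Section VI gives examples, and Section VII concludes. Longer proofs are in the appendices.

## II. Preliminaries: Graphs, Distributed Optimization and Algorithms

### A. Graph representation

There are $n$ agents and $T$ rounds. Let $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I-J$. The network of round $t$ is a weighted Laplacian $W_t$, that is, a symmetric matrix with zero row sums and nonpositive off-diagonal entries. Agents $i\ne j$ are neighbors in round $t$ if $[W_t]_{ij}\neq0$.

A set $A$ *reaches* a set $B$ during an interval of rounds if some walk from $A$ to $B$ stays put or crosses one current edge in each of these rounds.

We write $c,C$ for positive universal constants, and $\asymp$ for equality up to such constants.

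### B. Distributed optimization

Agent $i$ holds a convex function $f_i$. The goal is to minimize $f=\frac1n\sum_if_i$ over a closed convex set $\mathcal X\ni0$ in a Hilbert space. Let $x^*$ be a minimizer, and let $\hat x_i\in\mathcal X$ be the output of agent $i$. We consider three tasks.

- **Lipschitz problems.** Each $f_i$ is $L$-Lipschitz and $\|x^*\|\le R$. The error is $\frac1n\sum_if(\hat x_i)-f(x^*)$.
- **Smooth strongly convex problems.** $\mathcal X$ is the whole space. Each $f_i$ is $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient, where $\kappa\ge2$. The error is $\frac1n\sum_i\|\hat x_i-x^*\|^2/D^2$, where
$$D^2=\|x^*\|^2+\frac1{n\kappa\mu^2}\sum_i\|\nabla f_i(x^*)\|^2 .$$
- **Averaging.** The agents hold the entries of $x\in\mathbb R^n$. The error is the least $E$ such that $\|\hat x-Jx\|\le E\|\Pi x\|$ for all $x$.

### C. Algorithms

We count communication rounds only. For averaging, we allow every deterministic algorithm that exchanges arbitrary messages between current neighbors.

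For optimization, we use the span model that is standard in [3]–[6]. Each agent keeps a linear subspace, initially $\{0\}$. Between rounds, it may enlarge the subspace any finite number of times by subgradients returned by an oracle, or by proximal points
$$\operatorname{prox}_{\alpha f_i}(v)=\arg\min_{x\in\mathcal X}\{\alpha f_i(x)+\tfrac12\|x-v\|^2\},$$
both taken at points of the subspace. In a round, it receives the subspaces of its neighbors. Its output lies in its subspace.

The algorithms that we construct need much less. They use at most one multiplication by $W_t$ in round $t$.

## III. Problem Formulation

Fix connectivity bounds $0<\gamma_1\le\dots\le\gamma_T<1$ and arbitrary retention factors $\rho_1,\dots,\rho_{T-1}\in[0,1]$. These are known to the agents, as they are for an offline design. Let $\mathcal N(\gamma,\rho)$ be the class of networks, on any number of agents, with
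$$\gamma_t\Pi\preceq W_t\preceq\Pi,\qquad W_{t+1}\succeq\rho_tW_t. \tag{1}$$

We call the network *growing* if $\rho\equiv1$. The networks of [1] are growing, with $W_t$ equal to the graph Laplacian divided by $2(1+\text{maximum degree})$. The case $\rho\equiv0$ is arbitrary switching.

Let $\rho_{s,t}=\prod_{s\le u<t}\rho_u$, where an empty product is $1$. The *half-life* of round $t$ is
$$h_t=\big|\{u:\ t\le u\le T,\ \rho_{t,u}\ge1/2\}\big|.$$
The *effective time* is
$$\mathcal S=\sum_{t=1}^T\varphi(\gamma_t,h_t),\qquad \varphi(g,h)=\min\{\sqrt g,\,gh\}. \tag{2}$$

We write $E_{\rm Lip}$, $E_{\rm sc}$ and $E_{\rm avg}$ for the minimax errors of the three tasks over $\mathcal N(\gamma,\rho)$.

## IV. Accelerated Methods for Evolving Networks

### A. Averaging

Let $0<a<b$. Put
$$M_t=\frac{(b+a)I-2W_t}{b-a},\qquad \cosh\theta=\frac{b+a}{b-a},\quad\theta>0 .$$
On input $x$, run for $\ell$ rounds
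$$u_{-1}=u_0=x,\qquad u_t=2M_tu_{t-1}-u_{t-2},\qquad Px=\frac{u_\ell+u_{\ell-1}}{2\cosh(\ell\theta)}. \tag{3}$$

**Proposition 1.** *Suppose that $a\Pi\preceq W_1\preceq\dots\preceq W_\ell\preceq b\Pi$. Then $PJ=JP=J$ and*
$$\|P-J\|\le1/\cosh(\ell\theta).$$
*The same holds for a nonincreasing sequence with the same bounds, after replacing $M_t$ by $-M_t$ and multiplying the output by $(-1)^\ell$.*

**Proof:** See Appendix A. ∎

**Remark 1.** On a static network, (3) has the same output as the usual Chebyshev iteration, which starts from $u_1=M_1u_0$ and returns $u_\ell/\cosh(\ell\theta)$. On a growing network they differ. For $W_1=a\Pi$ and $W_2=b\Pi$, the usual iteration has error $3/\cosh2\theta$.

For a general network in $\mathcal N(\gamma,\rho)$, the matrices $W_t/\rho_{s,t}$ are nondecreasing in $t$ and bounded by $2\Pi$ during the half-life of round $s$. We can therefore apply (3) on suitable blocks of rounds.

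**Proposition 2.** *There are $K\ge0$ disjoint intervals of rounds, depending only on $(\gamma,\rho)$, with $K+1\ge c\,\mathcal S$ and the following property. On every network in $\mathcal N(\gamma,\rho)$, the agents can use the $k$th interval to multiply by a matrix $P_k$ with*
$$P_kJ=JP_k=J,\qquad\|P_k-J\|\le1/12. \tag{4}$$

**Proof:** See Appendix B. ∎

### B. Optimization

Stack the variables of the agents, and set $y_0=z_0=z_{-1}=0$. For $k=1,\dots,N$, where $N=K+1$, compute
$$
\begin{aligned}
x_{k,i}&=\operatorname{prox}_{\alpha f_i}\big([2z_{k-1}-z_{k-2}-y_{k-1}]_i\big),\\
y_k&=y_{k-1}+x_k,\\
z_k&=P_k(z_{k-1}+x_k)\qquad(k\le K).
\end{aligned} \tag{5}
$$
As in DDA, $z_k$ tracks the network average of a running sum.

**Proposition 3.** *Assume (4).*

*(i) For Lipschitz problems and $\alpha=R/(\sqrt2L)$, the output $y_N/N$ has error at most $\sqrt2LR/(K+1)$.*

*(ii) For smooth strongly convex problems and $\alpha=1/(\mu\sqrt\kappa)$, the output $x_N$ has error at most $14\,(1+\frac1{2\sqrt\kappa})^{-K}$.*

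**Proof:** See Appendix C. ∎

## V. Optimal Convergence Rates under Growing Connectivity

We begin with averaging on growing networks. Put
$$\theta_t=\ln\frac{1+\sqrt{\gamma_t}}{1-\sqrt{\gamma_t}},\qquad\Theta=\sum_{t=1}^T\theta_t,\qquad V=\ln\frac{\theta_T}{\theta_1}.$$

**Theorem 1.** *Let $\rho\equiv1$.*

*(i) If $\gamma_t$ is constant, then $E_{\rm avg}=1/\cosh\Theta$. This is also the minimax error over static networks.*

*(ii) For every nondecreasing profile,*
$$e^{-\Theta}\le E_{\rm avg}\le2e^{-\Theta+2\sqrt{\Theta V}}.$$

**Proof:** See Appendix D. ∎

Thus $\ln(1/E_{\rm avg})\sim\sum_t\theta_t$ whenever $\Theta/(1+V)\to\infty$.

Proposition 2 says that the agents can always mix their information about $\mathcal S$ times. The next proposition is its converse.

**Proposition 4.** *There are a network in $\mathcal N(\gamma,\rho)$ and a partition of the rounds into $K'\le1+C\mathcal S$ consecutive phases with the following property. For each phase $r$ there are disjoint sets $A_r,B_r$, each of at least $n/3$ agents, such that $A_r$ does not reach $B_r$ during phase $r$ with its last round removed.*

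**Proof:** See Appendix E. ∎

Propositions 2–4 give our main result.

**Theorem 2.** *For every horizon $T$, every nondecreasing profile $\gamma$ and every sequence $\rho$,*
$$\frac{c\,LR}{1+\mathcal S}\le E_{\rm Lip}\le\frac{C\,LR}{1+\mathcal S},\qquad c\,e^{-C\mathcal S/\sqrt\kappa}\le E_{\rm sc}\le C\,e^{-c\,\mathcal S/\sqrt\kappa}.$$
*The upper bounds are attained by (5).*

**Proof:** See Appendix F. ∎

**Corollary 1.** *Let $\gamma_t\equiv\gamma$ and $\rho_t\equiv1-\delta$. The optimal number of rounds for error $\epsilon$ is of order*
$$\Big(\frac1{\sqrt\gamma}+\frac\delta\gamma\Big)\frac{LR}\epsilon\qquad\text{and}\qquad\Big(\frac1{\sqrt\gamma}+\frac\delta\gamma\Big)\sqrt\kappa\,\ln\frac1\epsilon$$
*for the two classes of problems, provided that $\epsilon\le cLR$ and $\epsilon\le c$, respectively.*

**Proof:** Here $h_t\asymp\min\{1/\delta,T-t+1\}$. Hence $\mathcal S\asymp T\min\{\sqrt\gamma,\gamma/\delta,\gamma T\}$, and we apply Theorem 2. ∎

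The static rate is therefore achievable if and only if $\delta=O(\sqrt\gamma)$. For $\delta=0$ and $\delta=1$, Corollary 1 has the round complexities of [3], [4] and of [5], [6].

The next corollary concerns abrupt link failures. It uses the discarding rule of [9] and gives the exact optimum.

**Corollary 2.** *Let $W_t\preceq\Pi$ vary arbitrarily, and let agents observe the weights of their own links. Give each link its smallest weight over the $T$ rounds, and suppose that the resulting graph has algebraic connectivity at least $\gamma_1$. Then the minimax averaging error is exactly $1/\cosh(T\theta_1)$. It is attained without knowing which links will fail.*

**Proof:** In round $t$, let each link use the smallest weight it has had so far. These Laplacians are nonincreasing and lie between $\gamma_1\Pi$ and $\Pi$, so Proposition 1 applies. The static networks of Theorem 1(i) give the lower bound. ∎

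Finally, we compare an evolving network with a static one of the same cost, as was done experimentally in [1].

**Corollary 3.** *Let $(W_t)\in\mathcal N(\gamma,\rho)$. The static network $\frac1T\sum_tW_t$ has the same total cost for any cost that is linear in the link weights. Its algebraic connectivity is at least $\bar\gamma=\frac1T\sum_t\gamma_t$, and its effective time is at least $\mathcal S/2$.*

**Proof:** Average (1) to get the connectivity bound. Since $\varphi$ is nondecreasing and concave in each argument,
$$\mathcal S\le T\varphi(\bar\gamma,T)\le2\sum_{j=1}^T\varphi(\bar\gamma,j).\qquad∎$$

So when fractional weights are allowed and links can be installed at once, growth improves the minimax guarantee by at most a constant factor in effective time.

## VI. Examples

*Steady growth.* Let $\gamma_t=(t/m)^2$ for $t\le T<m$, and consider Lipschitz problems with $1\ll LR/\epsilon\ll m$. For a growing network, $\mathcal S\asymp\min\{T^2/m,T^4/m^2\}$, so the optimal number of rounds is of order $(mLR/\epsilon)^{1/2}$. If only the bound on the algebraic connectivity is known to grow ($\rho\equiv0$), then $\mathcal S\asymp T^3/m^2$ and the order is $(m^2LR/\epsilon)^{1/3}$. Growth of the Laplacian and growth of its second smallest eigenvalue thus have polynomially different values.

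*Late growth.* Let $\rho\equiv1$ and $\gamma_t=\eta^2/(T-t+1)^2$ with $\eta<1$. Then $\sum_t\sqrt{\gamma_t}\sim\eta\ln T$, whereas $\mathcal S\sim\eta^2\ln T$. The simpler quantity $\sum_t\sqrt{\gamma_t}$ therefore cannot replace $\mathcal S$ in Theorem 2, even for growing networks.

*Redrawn edges.* Let $Y_t\preceq\Pi$ be a growing reference network. Suppose that an adversary chooses any $W_t$ with $(1-\delta)Y_t\preceq W_t\preceq Y_t$, for example a new spectral sparsifier in each round. Consecutive graphs need not have a common edge. Still $W_{t+1}\succeq(1-\delta)W_t$, so Theorem 2 applies with $\rho\equiv1-\delta$.

## VII. Conclusions

We showed that a round with connectivity $\gamma_t$ and half-life $h_t$ is worth $\min\{\sqrt{\gamma_t},\gamma_th_t\}$ exact averaging steps, up to constants. For averaging, monotone change of the network costs nothing in comparison with a static network.

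The results have some limits. They concern Euclidean geometry and the error averaged over agents, and they do not count local computation. The lower bounds use weighted networks of unrestricted size that satisfy (1). They need not hold for a particular graph, or for networks limited to one new unweighted edge per round. It remains open whether the rates of Theorem 2 can be attained without knowing $(\gamma,\rho)$.

## Appendix A: Proof of Proposition 1

Every $M_t$ preserves $\operatorname{span}\mathbf 1$ and $\mathbf 1^\perp$. On $\operatorname{span}\mathbf 1$ we have $M_t=\cosh\theta$, so $u_t=x\cosh((t+\frac12)\theta)/\cosh(\theta/2)$. Hence $u_\ell+u_{\ell-1}=2x\cosh(\ell\theta)$, which gives $PJ=JP=J$.

Now work on $\mathbf 1^\perp$, where $I\succeq M_1\succeq\dots\succeq M_\ell\succeq-I$. By continuity, we may assume $M_1\prec I$. Then
$$Z_t=(I+M_t)(I-M_t)^{-1}=2(I-M_t)^{-1}-I$$
is positive semidefinite and nonincreasing in $t$.

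Put $m_t=(u_t+u_{t-1})/2$ and $d_t=(u_t-u_{t-1})/2$. The recurrence gives
$$m_t+m_{t-1}=(I+M_t)u_{t-1}=-Z_t(d_t-d_{t-1}),\qquad m_t-m_{t-1}=d_t+d_{t-1}.$$
Taking the inner product of these two identities yields
$$\|m_t\|^2+d_t^\top Z_td_t=\|m_{t-1}\|^2+d_{t-1}^\top Z_td_{t-1}.$$
Since $Z_t\preceq Z_{t-1}$ for $t\ge2$ and $d_0=0$, we obtain $\|m_\ell\|\le\|m_0\|=\|x\|$.

If $W_t$ is nonincreasing, then so is $-M_t$, and the same argument applies on $\mathbf 1^\perp$. On $\operatorname{span}\mathbf 1$, the Chebyshev polynomial of degree $\ell$ is now evaluated at $-\cosh\theta$. This gives the factor $(-1)^\ell$. ∎

## Appendix B: Proof of Proposition 2

The function $\varphi(g,\cdot)$ is concave and vanishes at $0$. It is therefore subadditive, and
$$\sum_{j=1}^\ell\varphi(g,j)\ge\frac\ell2\,\varphi(g,\ell). \tag{6}$$

Divide the rounds into consecutive *epochs* $F_1,F_2,\dots$, where an epoch that starts at $s$ has length $h_s$. Let $r_t$ be the number of rounds from $t$ to the end of its epoch, inclusive. Define also
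$$H_t=|\{u:\ t\le u\le T,\ \rho_{t,u}>2^{-9}\}|.$$
Then $r_t\le h_t\le H_t$. Put $\mathcal S^-=\sum_t\varphi(\gamma_t,r_t)$ and $\mathcal S^+=\sum_t\varphi(\gamma_t,H_t)$.

**Lemma 1.** $\mathcal S^-\le\mathcal S\le\mathcal S^+\le28\,\mathcal S^-$.

**Proof:** Only the last inequality needs proof. The retention between the starts of consecutive epochs is below $1/2$. Hence $H_t\le r_t+\sum_{j=1}^9|F_{e+j}|$ for $t\in F_e$, where missing epochs are empty.

Let $\mathcal S^-_e$ be the part of $\mathcal S^-$ that comes from $F_e$. Fix $j$, and consider $\sum_{t\in F_e}\varphi(\gamma_t,|F_{e+j}|)$. The terms with $r_t>|F_{e+j}|$ total at most $\mathcal S_e^-$. There are at most $|F_{e+j}|$ other terms. By (6) and the monotonicity of $\gamma$, they total at most $2\mathcal S^-_{e+j}$. Subadditivity now gives $\mathcal S^+\le(1+9\cdot3)\mathcal S^-$. ∎

A *block* is an interval of $\ell$ rounds inside one epoch, together with a number $g$ such that $\gamma_t\ge g$ on the interval and $\ell^2g\le1$. Its *weight* is $\ell^2g$.

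Let $s$ be the start of the epoch. Apply Proposition 1 on the block to $W_t/\rho_{s,t}$, with $a=g$ and $b=2$. Then $\theta=2\operatorname{artanh}\sqrt{g/2}\ge\sqrt{2g}$. So the block contracts $\mathbf 1^\perp$ by a factor of at most $1/(1+\ell^2g)$.

Within an epoch, let $I_k=\{t:2^k\le r_t<2^{k+1}\}$. Consider each $k$ with $|I_k|=2^k$, and let $g$ be the least $\gamma_t$ on $I_k$. Split $I_k$ into equal blocks whose length $\ell$ is the largest power of two not exceeding $\min\{2^k,g^{-1/2}\}$. Their total weight is
$$2^k\ell g\ \ge\ 2^{k-1}\varphi(g,2^k)\ \ge\ 2^{k-3}\varphi(g,2^{k+2})\ \ge\ \frac1{16}\sum_{t\in I_{k+1}}\varphi(\gamma_t,r_t).$$
The last step holds because $I_{k+1}$ precedes $I_k$ in time. This accounts for all terms of $\mathcal S^-$ except the one from $I_0$, which equals the weight of the block $I_0$. Hence the total weight $G$ of all blocks is at least $\mathcal S^-/17$.

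Group the blocks in time order, closing a group as soon as its weight reaches $11$. A closed group has weight below $12$ and satisfies (4). If $K$ groups are closed, then $K+1\ge G/12\ge c\,\mathcal S$ by Lemma 1. ∎

## Appendix C: Proof of Proposition 3

For stacked vectors, use the inner product $\langle x,y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm $|\cdot|$. Let $F(x)=\frac1n\sum_if_i(x_i)$. Identify $x^*$ with the stack of its copies, and put $x_0=0$.

Let $v_k=2z_{k-1}-z_{k-2}-y_{k-1}$, $d_k=\Pi x_k$ and $e_k=2\Pi z_{k-1}-\Pi z_{k-2}$. Since $Jz_k=Jy_k$,
$$v_k-x_k=J(x_{k-1}-x_k)+e_k-\Pi y_k. \tag{7}$$

By (4), $|\Pi z_k|\le(|\Pi z_{k-1}|+|d_k|)/12$. For $1\le q\le3/2$, the triangle inequality in the weighted $\ell_2$ norm gives
$$\sum_{k\le N}q^k|e_k|^2\le\Big(\frac{2\sqrt q+q}{12-\sqrt q}\Big)^2\sum_{k\le N}q^k|d_k|^2\le\frac17\sum_{k\le N}q^k|d_k|^2. \tag{8}$$

For a vector $w$ with $Jw=0$, put $U_k=|Jx_k-x^*|^2+|\Pi y_k-w|^2$. Expanding the squares and using (7), we get
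$$2\langle v_k-x_k+w,\ x_k-x^*\rangle\le U_{k-1}-U_k-|d_k|^2+2\langle e_k,d_k\rangle. \tag{9}$$

(i) Take $w=0$. Optimality of the proximal point gives $\alpha(F(x_k)-F(x^*))\le\langle v_k-x_k,x_k-x^*\rangle$. By (8) with $q=1$, we have $2\sum_k\langle e_k,d_k\rangle\le\sum_k|d_k|^2$. Sum (9) and use convexity. With $\hat x=y_N/N$, this gives
$$2\alpha N\,(F(\hat x)-f(x^*))\le R^2-N^2|\Pi\hat x|^2.$$
Moreover,
$$\frac1n\sum_if(\hat x_i)-F(\hat x)\le \frac L{n^2}\sum_{i,j}\|\hat x_i-\hat x_j\|\le\sqrt2L|\Pi\hat x|.$$
Maximizing over the value of $|\Pi\hat x|$ bounds the error by $R^2/(2\alpha N)+\alpha L^2/N=\sqrt2LR/N$.

(ii) Take $w=-\alpha\nabla F(x^*)$, so that $Jw=0$ and $U_0=D^2$. Then
$$g_k:=v_k-x_k+w=\alpha(\nabla F(x_k)-\nabla F(x^*)).$$
By strong monotonicity and cocoercivity of $\nabla F$, the left side of (9) is at least $(|x_k-x^*|^2+|g_k|^2)/\sqrt\kappa$. By (7), $|g_k|^2\ge\frac12|\Pi y_k-w|^2-|e_k|^2$. With $q=1+1/(2\sqrt\kappa)$, it follows that
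$$qU_k\le U_{k-1}-\tfrac12|d_k|^2+3|e_k|^2.$$
Multiply by $q^{k-1}$, sum, and apply (8). This gives $q^NU_N+q^{N-1}|d_N|^2/14\le D^2$. Finally, $|x_N-x^*|^2\le U_N+|d_N|^2\le14q^{-K}D^2$. ∎

## Appendix D: Proof of Theorem 1

*Upper bounds.* For (i), apply Proposition 1 with $a=\gamma_1$ and $b=1$.

For (ii), we may assume $V>0$. Given $\eta>0$, group the rounds by the value of $\lfloor\ln(\theta_t/\theta_1)/\eta\rfloor$. There are at most $1+V/\eta$ groups. On each group, run (3) with $b=1$ and with $a$ equal to the first $\gamma_t$ of the group. The error is at most
$$2^{1+V/\eta}\exp(-e^{-\eta}\Theta)\le2\exp(-\Theta+\eta\Theta+V/\eta).$$
Take $\eta=\sqrt{V/\Theta}$.

*A criterion for lower bounds.* Suppose that $A$ does not reach $B$, and that these sets contain fractions $\pi_A,\pi_B$ of the agents. An algorithm with finite error returns $0$ on input $0$. On input $\mathbf 1_A$, the agents in $B$ therefore also return $0$. Hence
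$$E_{\rm avg}^2\ge\frac{\pi_A\pi_B}{1-\pi_A}. \tag{10}$$

*Graphs with masses.* Consider a graph with positive rational vertex masses $\pi_v$ and edge conductances $c_{uv}$. Suppose that its energy $\mathcal E(x)=\sum_{\{u,v\}}c_{uv}(x_u-x_v)^2$ is at most $\sum_v\pi_vx_v^2$.

Replace each vertex by a cluster of agents whose size is proportional to its mass. On vectors that are constant on clusters, let $(Wx)_u=\pi_u^{-1}\sum_vc_{uv}(x_u-x_v)$. On the orthogonal complement, let $W=I$. Then $W\preceq\Pi$ is a weighted Laplacian, and its edges join only equal or adjacent clusters. This replacement preserves the spectral gap and the inequalities $\mathcal E_{t+1}\ge\rho_t\mathcal E_t$. We may therefore construct hard networks as graphs with masses.

*Lower bound in (i).* Take $\gamma_1<a<b<1$. Let $q$ be the Chebyshev polynomial of degree $T$ on $[a,b]$, normalized by $q(a)=1$. Let $\lambda_1<\dots<\lambda_{T+1}$ be the points of $[a,b]$ where $|q|=1$, and let $\lambda_0=0$. Put $\omega_k=\prod_{j\ne k}|\lambda_k-\lambda_j|^{-1}$. The divided difference of $q$ at these $T+2$ points vanishes. Since $q$ alternates in sign, this says that
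$$\sum_{k\ge1}\omega_k=q(0)\,\omega_0 .$$

Take the Jacobi matrix of size $T+2$, with negative off-diagonal entries, whose spectral measure at the first coordinate is as follows. It has an atom $\pi_A$ at $0$, and its remaining mass is placed at the $\lambda_k$ in proportion to $\omega_k$.

Let $\xi_k$ and $\zeta_k$ be the first and last entries of the unit eigenvector for $\lambda_k$. The corner entry of the resolvent is a constant divided by $\prod_j(\lambda-\lambda_j)$. Its residues show that $|\xi_k\zeta_k|$ is proportional to $\omega_k$ for $k\ge0$. Hence $|\zeta_k|$ is proportional to $|\xi_k|$ for $k\ge1$. With $\pi_B=\zeta_0^2$,
$$\sqrt{(1-\pi_A)(1-\pi_B)}=\sum_{k\ge1}|\xi_k\zeta_k|=q(0)\sqrt{\pi_A\pi_B}.$$

The unit kernel vector is positive; write it as $(\sqrt{\pi_v})_v$. After conjugation by $\operatorname{diag}(\sqrt{\pi_v})$, the matrix is the Laplacian of a path with masses $\pi_v$. Its nonzero eigenvalues stay in $(\gamma_1,1)$ when the masses are perturbed slightly to rational values. The ends of the path are at distance $T+1$. So (10) gives $E_{\rm avg}^2\ge(1-\pi_B)/q(0)^2$, using static networks only. Let $\pi_A\to1$, so that $\pi_B\to0$. Then let $a\to\gamma_1$ and $b\to1$.

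*Lower bound in (ii).* Take a small rational $a_0>0$, and put $b_j=a_{j-1}e^{-\theta_j}$ and $a_j=b_je^{-\theta_j}$. By increasing the $\gamma_j$ slightly, we may assume that these numbers are rational. The agents are then equal subintervals of $(0,1]$, fine enough to resolve all these points.

Let $Q$ be conditional expectation for the partition with cut points $a_0,\dots,a_T$. Let $Q_t$ be conditional expectation for the partition with cut points $b_t,\dots,b_T$. The projections $Q_t$ decrease, so
$$W_t=I-QQ_tQ$$
is a growing sequence of weighted Laplacians with $W_t\preceq\Pi$.

To bound the gap, let $g$ equal $g_j$ on $(b_{j+1},b_j]$ for $j\ge t$, where $b_{T+1}=0$. Let $g=g_{t-1}=0$ on $(b_t,1]$. Such functions form a subspace of codimension one in the range of $Q_t$.

With $s=\sqrt{\gamma_j}$, the point $b_j$ splits $C_j=(a_j,a_{j-1}]$ into pieces of lengths $2sb_j/(1\pm s)$. For $j\ge t$, this gives
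$$\int_{C_j}(g-Qg)^2=sb_j(g_j-g_{j-1})^2,\qquad\int_{C_j}g^2\ge sb_j(g_j+g_{j-1})^2 .$$
As in the proof of Cheeger's inequality, the Cauchy–Schwarz inequality now yields
$$\|g\|^2=\sum_{j\ge t}b_j(g_j^2-g_{j-1}^2)\le\gamma_t^{-1/2}\,\|g-Qg\|\,\|g\|.$$
So the second largest eigenvalue of $Q_tQQ_t$ is at most $1-\gamma_t$. The matrix $QQ_tQ$ has the same spectrum, and hence $W_t\succeq\gamma_t\Pi$.

In $t$ rounds, $A=(a_0,1]$ reaches only $(a_t,1]$. Thus it does not reach $B=(0,a_T]$. By (10), $E_{\rm avg}^2\ge(1-a_0)e^{-2\Theta}$. Let $a_0\to0$. ∎

## Appendix E: Proof of Proposition 4

We first build a network for a single phase, using graphs with masses as in Appendix D.

**Lemma 2.** *Consider an interval of rounds on which $\sum_t\varphi(\gamma_t,H_t)\le1/3120$. There is a network that satisfies (1) on this interval and has two disjoint sets, each containing at least a third of the agents, such that the first does not reach the second.*

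**Proof:** Number the rounds $1,\dots,\tau$, and replace each $\gamma_t$ by $26\gamma_t$. Now $\sum_t\varphi(\gamma_t,H_t)\le1/120$, and it suffices to obtain the gap $\gamma_t/26$.

The graph will consist of two hubs joined by parallel paths. In each round, a new path is attached to the first hub. Its link to the second hub fades out before information can cross it.

*Step 1: Parameters.* Call $s\le t$ *young* at $t$ if $\rho_{s,t}\ge1/2$, and *live* at $t$ if $\rho_{s,t}>2^{-9}$. Let $\ell_s\le H_s$ be the number of rounds $t\le\tau$ at which $s$ is live. Then $s+\ell_s$ is nondecreasing in $s$.

By (6), the rounds $t,\dots,t+\ell_t-1$ contribute at least $\frac12\ell_t\varphi(\gamma_t,\ell_t)$ to a sum that is at most $1/120$. This forces $\ell_t\sqrt{\gamma_t}\le1$. Consequently,
$$\gamma_t\ell_t^2\le1,\qquad\sum_t\gamma_t\ell_t\le1/120. \tag{11}$$

Put $\beta_1=\gamma_1$ and $\beta_s=\gamma_s-\rho_{s-1}\gamma_{s-1}\ge0$. We claim that
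$$\sum_{s\text{ young at }t}\beta_s\ge\frac{\gamma_t}2,\qquad\sum_{s\text{ live at }t}\beta_s\le8\gamma_t. \tag{12}$$

For the first bound, use $\gamma_t=\sum_{s\le t}\beta_s\rho_{s,t}$. If $s'$ is the last index that is not young, the terms with $s\le s'$ total $\gamma_{s'}\rho_{s',t}\le\gamma_t/2$.

For the second bound, let $s_0$ be the first live index. Use $\beta_{s_0}\le\gamma_{s_0}$, and $\beta_s\le\gamma_s-\gamma_{s-1}+(1-\rho_{s-1})\gamma_t$ for $s_0<s\le t$. The sum is at most $\gamma_t(1-\ln\rho_{s_0,t})\le8\gamma_t$.

From (11) and (12),
$$\sum_s\beta_s\ell_s^2\le2\sum_t\sum_{s\text{ live at }t}\beta_s(s+\ell_s-t)\le16\sum_t\gamma_t\ell_t<\frac17. \tag{13}$$

*Step 2: The graph.* There are two hubs $A$ and $B$, each of mass $1$. For each $s$ with $\beta_s>0$, there is a path with vertices $(s,1),\dots,(s,\ell_s)$ and edge conductance $c_s=\beta_s\ell_s$. Each of its vertices has a rational mass in $[6c_s,7c_s]$. In round $t$:

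- every vertex $(s,j)$ with $j\le t-s+1$ is joined to $A$ with conductance $c_s$;
- the vertex $(s,\ell_s)$ is joined to $B$ with conductance $\beta_s\psi(\rho_{s,t})$, where $\psi(z)=\min\{1,\max\{0,4z-2^{-7}\}\}$.

The link to $B$ has conductance $\beta_s$ if $s$ is young or $s>t$. It is absent if $t\ge s+\ell_s$.

By (13), the paths have total mass at most $1$, so each hub has at least a third of the mass. Each weighted degree is at most half of the corresponding mass. Hence $\mathcal E_t(x)\le\sum_v\pi_vx_v^2$.

In $t$ rounds, $A$ reaches only the path vertices $(s,j)$ with $j\le t-s+1$. It could first cross from $(s,\ell_s)$ to $B$ in round $s+\ell_s$, when that link is absent. So $A$ does not reach $B$.

*Step 3: The gap.* Shift $x$ so that $x_B=0$, and write $y_s=x_{(s,\ell_s)}$. Let $\mathcal Q_s$ be the energy of the path $A,(s,1),\dots,(s,\ell_s)$ with all conductances equal to $c_s$. This path is present from round $s$ on, and
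$$\mathcal Q_s\ge\beta_s(x_A-y_s)^2. \tag{14}$$
Each young path contributes at least $\mathcal Q_s+\beta_sy_s^2\ge\beta_sx_A^2/2$ to $\mathcal E_t$. By (12), $x_A^2\le4\mathcal E_t/\gamma_t$.

Let $\mathcal E_{t,s}$ be the energy of all edges that meet path $s$ in round $t$. Suppose first that $s\le t$. At most $\ell_t-1$ vertices of the path are not joined to $A$, and each of them is within $\ell_t$ edges of $A$. By (11),
$$\sum_jc_s(x_{(s,j)}-x_A)^2\le\big(1+(\ell_t-1)\ell_t\big)\mathcal E_{t,s}\le\mathcal E_{t,s}/\gamma_t .$$
If $s>t$, each vertex of the path has resistance at most $2/\beta_s$ to $B$, so
$$\sum_jc_sx_{(s,j)}^2\le2\ell_s^2\,\mathcal E_{t,s}\le2\mathcal E_{t,s}/\gamma_t .$$
Together these give $\sum_v\pi_vx_v^2\le3x_A^2+14\mathcal E_t/\gamma_t\le26\mathcal E_t/\gamma_t$. The gap is therefore at least $\gamma_t/26$.

*Step 4: Retention.* Put $\delta=1-\rho_t$. An edge whose conductance does not decrease contributes to $\mathcal E_{t+1}-\rho_t\mathcal E_t$ at least $\delta$ times its energy in round $t+1$.

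The only conductances that can decrease are the links to $B$ of paths that are live at $t$ and not young at $t+1$. For $z>2^{-9}$, we have $\psi(\rho_tz)-\rho_t\psi(z)\ge-2^{-7}\delta$. Thus
$$\mathcal E_{t+1}-\rho_t\mathcal E_t\ge\delta\Big[\sum_{s\le t+1}\mathcal Q_s+\sum_{s\text{ young at }t+1}\beta_sy_s^2-2^{-7}\sum_{s\text{ live at }t}\beta_sy_s^2\Big].$$

By (14), $\beta_sy_s^2\le2\beta_sx_A^2+2\mathcal Q_s$ and $\frac12\mathcal Q_s+\beta_sy_s^2\ge\beta_sx_A^2/3$. By (12), the bracket is at least
$$\Big(\frac12-\frac1{64}\Big)\sum_{s\le t+1}\mathcal Q_s+\Big(\frac{\gamma_{t+1}}6-\frac{\gamma_t}8\Big)x_A^2\ \ge\ 0.\qquad∎$$

We now combine the phases. Form each phase from a maximal run of rounds satisfying the hypothesis of Lemma 2, followed by one closing round if any round remains. The run may be empty. By Lemma 1, the number of phases is $K'\le1+3120\,\mathcal S^+\le1+C\mathcal S$.

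For phase $r$, let $W^{(r)}_t$ be the network of Lemma 2 on its run. Define $X^{(r)}_t$ for all rounds as follows:

- during the run, $X_t^{(r)}=I-W^{(r)}_t$;
- before the run, $X_t^{(r)}$ equals its value in the first round of the run;
- after the run, $X_t^{(r)}=J$.

If the run is empty, use two agents and $X_t^{(r)}=J$ throughout.

Each $X_t^{(r)}$ is doubly stochastic and positive semidefinite. Its second largest eigenvalue is at most $1-\gamma_t$; before the run, this holds because $\gamma$ is nondecreasing. On the product of the agent sets, put
$$W_t=I-X_t^{(1)}\otimes\dots\otimes X_t^{(K')}.$$
This is a weighted Laplacian with $\gamma_t\Pi\preceq W_t\preceq\Pi$.

At most one factor $X^{(r)}_t$ changes between consecutive rounds. Let $X'$ be the tensor product of the other factors. After reordering,
$$W_t=(I-X_t^{(r)})\otimes X'+I\otimes(I-X'),$$
and so $W_{t+1}\succeq\rho_tW_t$.

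Let $A_r$ and $B_r$ consist of the agents whose $r$th coordinate lies in the first and second set of Lemma 2, respectively. For an empty run, use the two agents of that factor. A walk in the product projects to a walk in each factor. Hence $A_r$ does not reach $B_r$ during the run. ∎

## Appendix F: Proof of Theorem 2

The upper bounds follow from Propositions 2 and 3.

For the lower bounds, take the network of Proposition 4. Set $A_r=A_{K'}$ and $B_r=B_{K'}$ for $r>K'$. Put $G_{2r-1}=A_r$ and $G_{2r}=B_r$. Let $w_{il}=n/(3|G_l|)\le1$ if $i\in G_l$, and $w_{il}=0$ otherwise. In this appendix, $x_l$ is the $l$th coordinate of $x$, and $x_0$ is a constant.

For Lipschitz problems, take dimension $p=2K'+2$, let $\mathcal X$ be the ball of radius $R$, and set
$$f_i(x)=\frac L{2\sqrt p}\sum_{l=1}^pw_{il}\,|x_l-x_{l-1}|,\qquad x_0=R/\sqrt p .$$
Every subgradient has entries of size at most $L/\sqrt p$, so $f_i$ is $L$-Lipschitz. The oracle uses $\operatorname{sign}(0)=0$.

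For smooth strongly convex problems, work in $\ell_2$ and set
$$f_i(x)=\frac\mu2\|x\|^2+\frac{(\kappa-1)\mu}8\sum_{l\ge1}w_{il}(x_l-x_{l-1})^2,\qquad x_0=1 .$$
The Hessian lies between $\mu I$ and $\kappa\mu I$.

In both cases, suppose that a point is supported on the first $l$ coordinates and that $i\notin G_{l+1}$. Then the subgradient and the proximal point of $f_i$ are also supported there. For the proximal point, this holds because setting the later coordinates to zero preserves feasibility and does not increase either term of the objective.

We claim that at the start of phase $r$, no agent's subspace involves a coordinate $l\ge2r$, and only the subspaces of agents in $A_r$ involve coordinate $2r-1$. This is true for $r=1$. During phase $r$, coordinate $2r-1$ cannot arrive in $B_r$ before the last round. After that round, agents in $B_r$ can obtain coordinate $2r$. Those that also belong to $A_{r+1}$ can obtain coordinate $2r+1$. They cannot obtain coordinate $2r+2$, since $A_{r+1}$ and $B_{r+1}$ are disjoint. This proves the claim. Hence all outputs vanish on the coordinates $l\ge2K'+2$.

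In the Lipschitz case,
$$f(x)=\frac L{6\sqrt p}\sum_{l=1}^p|x_l-x_{l-1}|,$$
which vanishes at $x^*=x_0\mathbf 1\in\mathcal X$. If $x_p=0$, then $f(x)\ge Lx_0/(6\sqrt p)=LR/(6p)$. Since $p\le C(1+\mathcal S)$, the first lower bound follows.

In the smooth case,
$$f(x)=\frac\mu2\Big[\|x\|^2+\lambda\sum_{l\ge1}(x_l-x_{l-1})^2\Big],\qquad\lambda=\frac{\kappa-1}{12}.$$
The minimizer is $x_l^*=\zeta^l$, where $\zeta\in(0,1)$ satisfies $\lambda(1-\zeta)^2=\zeta$. Since $\kappa\ge2$, we have $\zeta\ge1/14$ and $\ln(1/\zeta)\le\lambda^{-1/2}\le5/\sqrt\kappa$.

Also $\sum_l(x^*_l-x^*_{l-1})^2=\|x^*\|^2/(\lambda\zeta)$. It follows that $\|\nabla f_i(x^*)\|\le C\mu\sqrt\kappa\,\|x^*\|$, and so $D^2\le C\|x^*\|^2$. Every output satisfies
$$\|\hat x_i-x^*\|^2\ge\sum_{l\ge2K'+2}\zeta^{2l}=\zeta^{4K'+2}\|x^*\|^2\ge c\,e^{-C\mathcal S/\sqrt\kappa}D^2 .$$
This proves the second lower bound. ∎
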